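# The Approximability of the Price of Anchor-Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A project with $n$ jobs and uncertain processing times is considered. A job is anchored if its baseline starting time can be kept in every scenario. The price of anchor-robustness is the smallest makespan that can be guaranteed while a fraction $\alpha$ of the jobs is anchored, divided by the nominal makespan. Its approximability is studied on general precedence graphs. For any uncertainty set whose worst-case longest path values are available, a polynomial algorithm meets the target $\alpha$ within a factor $3+\ln n$ of the optimal makespan. If a fraction $\varepsilon$ of the target may be missed, the factor is $2+\ln\frac1{\varepsilon\alpha}$. Two lower bounds are proven, both for unit anchoring weights and an uncertainty budget of one. First, for small fixed $\alpha$, reaching even half of the target within a factor $c\ln(1/\alpha)$ is NP-hard, where $c>0$ is an absolute constant. The second guarantee therefore has the optimal order for fixed $\varepsilon\le 1/2$. Second, for every fixed $\alpha\in(0,1)$, the exact target admits no constant ratio unless P = NP, and no ratio $(\log n)^c$ unless NP has quasi-polynomial algorithms.

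## 1 Introduction

A project manager who promises starting dates to subcontractors must protect these dates with buffers, and buffers lengthen the project. The manager needs to know how much time a given number of promises will cost. We investigate how accurately this cost can be computed in polynomial time.

The model is that of Bendotti, Chrétienne, Fouilhoux and Pass-Lanneau (2023). A set $J$ of $n$ jobs, a source $s$ and a sink $t$ form an acyclic precedence graph $G$. Job $i$ has a nominal processing time $p_i\ge0$ and an anchoring weight $a_i\ge 0$. A schedule of $G(p)$ is a vector $x$ with $x_s=0$ and $x_j-x_i\ge p_i$ on every arc $(i,j)$. Its makespan is $x_t$. The actual processing times are $p+\delta$, for some $\delta$ in an uncertainty set $\Delta\subseteq\mathbb R_+^J$. Under budgeted uncertainty (Bertsimas and Sim 2004), each job $i$ has a deviation $\hat\delta_i$, and at most $\Gamma$ jobs deviate at once.

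A set $H\subseteq J$ is *anchored* with respect to $x$ if, for every $\delta\in\Delta$, some schedule of $G(p+\delta)$ agrees with $x$ on $H$. The pair $(x,H)$ is then a *solution*. Its *guaranteed makespan* $C(x,H)$ is the worst case, over $\delta$, of the least makespan of such a repaired schedule. Two problems arise.

- The Anchor-Robust Project Scheduling Problem (AnchRobPSP) maximizes $a(H)$ subject to a deadline $x_t\le M$.
- Given a target $\alpha\in(0,1]$, let $M_\alpha$ be the minimum of $C(x,H)$ subject to $a(H)\ge\alpha\, a(J)$. The *price of anchor-robustness* is $\mathrm{PoAR}_\alpha=M_\alpha/M_{\min}$, where $M_{\min}$ is the least makespan of $G(p)$.

This price interpolates between two classical robust models. With no anchored job one obtains the two-stage problem of Minoux (2007), and with all jobs anchored the static problem. Both are polynomial under budgeted uncertainty. Bendotti et al. (2023) proved AnchRobPSP NP-hard and computed intermediate prices by integer programming. Bendotti et al. (2021) gave a stronger formulation, which is integral in two special cases. Pass-Lanneau et al. (2020) added resource constraints. We know of no earlier bound on the approximability of $\mathrm{PoAR}_\alpha$.

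A related problem is the discrete time-cost tradeoff problem. Skutella (1998) obtained a logarithmic ratio for its budget version by rounding a linear program. Svensson (2013) ruled out constant ratios for its deadline version under the Unique Games Conjecture. Anchoring differs in one respect that we use throughout: the deviation of a job delays later anchored jobs even when the job itself is not anchored.

The contributions are as follows. The lower bounds hold for unit weights and $\Gamma=1$. The algorithms allow any weights, and any uncertainty set whose worst-case longest path values are given.

1. We determine the approximation threshold in terms of the target. If a fixed fraction $\varepsilon\le1/2$ of the target may be missed, the best polynomial-time ratio is $\Theta(\log\frac1\alpha)$ as $\alpha\to0$, unless P = NP (Corollary 1).
2. For the exact target we give a ratio $3+\ln n$ (Theorem 4). For every fixed $\alpha\in(0,1)$, we rule out constant ratios unless P = NP, and the ratio $(\log n)^c$ unless NP has quasi-polynomial algorithms (Theorem 3).
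3. We obtain corresponding results for AnchRobPSP. The optimal weight can be anchored if the deadline is multiplied by $3+\ln n$. Unless NP has quasi-polynomial algorithms, multiplying it by $(\log n)^c$ does not suffice to anchor even a $(\log n)^{-c}$ fraction of the optimum in polynomial time.

The lower bounds rest on an auxiliary graph with a large symmetry group. Its construction adapts the vertex cover reduction of OpenAI (2026). From that work we take the constraints indexed by pairs of positions, the norm defined by compatible labels, and the decoding of labels from the gradient of a distance function. We add the symmetry, and we use Gaussian weights read through a short code, which brings the size down from doubly to singly exponential in the gap. A full proof is given from the PCP theorem and parallel repetition. Lifting a fractional solution to a hard instance follows the general idea of Kumar et al. (2011), and accumulating a gap by recursion follows that of Halperin and Krauthgamer (2003).

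Section 2 presents the graph models. Section 3 proves the lower bounds, and Section 4 gives the algorithm.

## 2 Graph Models

### 2.1 Anchored Sets and Earliest Schedules

Write $i\prec j$ if $i\neq j$ and $G$ has an $i$–$j$ path. Let $L^0_{ij}$ be the length of a longest such path in $G(p)$. Let $L_{ij}$ be the maximum, over $\delta\in\Delta$, of this length in $G(p+\delta)$. These are the *worst-case longest path values*. Under budgeted uncertainty they are computable in polynomial time (Minoux 2007).

By Theorem 1 of Bendotti et al. (2023), $H$ is anchored with respect to a schedule $x$ if and only if
$$x_j-x_i\ge L_{ij}\qquad\text{for all } i\in H\cup\{s\},\ j\in H,\ i\prec j. \tag{1}$$
In that case $C(x,H)=\max_{i\in H\cup\{s\}}(x_i+L_{it})$.

Any starting times on $H$ that satisfy (1) extend to a schedule. For each $H$, a longest path computation gives the *earliest* schedule satisfying (1), which minimizes both $x_t$ and $C(x,H)$. Its makespan is denoted by $\mu(H)$, and $\mu(H)\le C(x,H)$ for every solution $(x,H)$. The next lemma is the dominance property of Bendotti et al. (2021).

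**Lemma 1.** *Let $z$ be the earliest schedule for $H$. Then $z_j-z_i\ge L_{ij}$ whenever $i\prec j$ and $j\in H$. Moreover $C(z,H)-z_i\ge L_{it}$ for every $i\ne t$.*

*Proof.* We have $z_i=z_l+L^0_{li}$ for some $l\in H\cup\{s\}$ with $l\preceq i$, where $L^0_{ll}=0$. Both claims follow from $L_{lj}\ge L^0_{li}+L_{ij}$, taking $j=t$ for the second. ∎

### 2.2 A Symmetric Graph Encoding Satisfiability

A Label Cover instance is a list $\mathcal C$ of constraints. Each constraint has a left variable, a right variable, and a nonempty set of allowed pairs of labels from an alphabet $\Sigma$. Left and right variables form disjoint sets.

We use the following consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998). Given $\sigma\in(0,\frac12)$ and a 3SAT formula of size $\nu\ge2$, one can build in time $\nu^{O(\log 1/\sigma)}$ an instance with $|\Sigma|\le\sigma^{-O(1)}$ and the following property. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise no labeling satisfies more than a fraction $\sigma$ of them.

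For a vertex set $S$ in a graph, let $S^+$ denote the set of its neighbors.

**Theorem 1.** *Given integers $B\ge k\ge2$ and a 3SAT formula of size $\nu$, one can build in time $\nu^{B^{O(1)}}$ a graph $F=(V,E)$ with a loop at every vertex, together with an action of the permutations of $\{0,\dots,k-1\}$ by automorphisms of $F$, such that the following holds.*

*(Y) If the formula is satisfiable, there are sets $S_0,\dots,S_{k-1}\subseteq V$ at pairwise distances greater than $B$. They cover at least $(1-1/B)|V|$ vertices, and $\pi S_\theta=S_{\pi(\theta)}$ for all $\pi$ and $\theta$.*

*(N) Otherwise, for every $S\subseteq V$ and every $\pi$, at most $|V|/B$ vertices $v\in S$ have $\pi v\notin S^+$.*

*Proof.* **Parameters.** Let $c_0$ be an absolute integer constant specified below. Set
$$\beta=\frac1{3c_0B^4},\qquad \eta=\frac{\beta^2}{128B},\qquad \lambda=\frac3{\eta^3},\qquad d=\Big(\frac\lambda\beta\Big)^2,\qquad \sigma=\frac{\eta^6}{64}.$$
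Take the Label Cover instance for this $\sigma$. Let $m$ be the least power of 4 with $m\ge\max\{|\Sigma|,8d/\eta^2\}$, and let $Q=d^2km^2$. The numbers $d,m,Q$ are $B^{O(1)}$.

View $\xi\in\Sigma^{d-1}$ as the coefficients of a polynomial over the field with $m$ elements. Let $\varphi(\xi)\in\mathbb R^{m^2}$ be the indicator vector of the graph of this polynomial, divided by $\sqrt m$. These are unit vectors, and distinct ones have inner product in $[0,\eta^2/8]$.

**Construction.** Consider $d$ positions, and a family $e=(e_{ij})_{i<j}$ of constraints, one for each pair of positions. Position $i$ receives the left variable of $e_{ij}$, and position $j$ receives the right one. The *question* $q_j$ is the tuple of the $d-1$ variables received by $j$. An *answer* is a tuple $\xi_j\in\Sigma^{d-1}$. Answers $\xi_1,\dots,\xi_d$ are *compatible* with $e$ if, for all $i<j$, their two entries for the pair $\{i,j\}$ satisfy $e_{ij}$. Repeated variables are not required to get equal labels.

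A *weight vector* $\gamma$ has a component $\gamma_j^\theta\in\mathbb R^{m^2}$ for each position $j$ and each $\theta\in\{0,\dots,k-1\}$. Write $\gamma_j=(\gamma_j^\theta)_\theta$, and let $|\cdot|$ be the Euclidean norm. Define the seminorm
$$\|\gamma\|_e=\max_\theta\ \max_{\xi\text{ compatible with }e}\ \sum_{j=1}^d\big|\langle\gamma_j^\theta,\varphi(\xi_j)\rangle\big| .$$
It satisfies $\|\gamma\|_e\le\sum_j|\gamma_j|\le\sqrt d\,|\gamma|$.

A vertex consists of a family $e$ and of $Q^2$ signs $\pm1$ for each coordinate of a weight vector. Summing the signs of each coordinate and dividing by $Q$ gives a weight vector $y$. We write the vertex as $(e,y)$. Vertices are joined by two kinds of *links*:

- a link of length $\|y-y'\|_e$ between $(e,y)$ and $(e,y')$;
- a link of length 2 between two vertices whose pairs $(q_j,y_j)$ agree at all positions except at most one.

Let $\operatorname{dist}$ be the resulting shortest path pseudometric. Two vertices are adjacent in $F$ if their $\operatorname{dist}$ is at most $\lambda$. Permutations act on the index $\theta$ and preserve links. We have $|V|=|\mathcal C|^{\binom d2}2^{dkm^2Q^2}$, and the rational link lengths can be computed by enumeration. This gives the time bound.

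**Property (Y).** Let $\xi_j$ be the answer that a satisfying labeling gives to $q_j$. Let $T$ be truncation to $[-1,1]$, and define
$$f^\theta(e,y)=\sum_j T\big(\langle y_j^\theta,\varphi(\xi_j)\rangle\big).$$
Along a link, $f^\theta$ changes by at most the length of the link. Along an edge of $F$, it therefore changes by at most $\lambda$. Let
$$S_\theta=\{v: f^\theta(v)-f^{\theta'}(v)>B\lambda\text{ for all }\theta'\ne\theta\}.$$
These sets are permuted as required, and their pairwise distances in $F$ exceed $B$.

For a uniform vertex with given $e$, the $dk$ inner products are independent normalized sums of $mQ^2$ signs. They have second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, their truncations have variance at least $1/24$. By the Berry–Esseen theorem, $f^\theta$ falls in an interval of length $r$ with probability at most $c_0(r+1)/\sqrt d$, for an absolute constant $c_0$. Hence some two of the $f^\theta$ are within $B\lambda$ of each other with probability at most $B^2\cdot3c_0B\beta=1/B$. Every other vertex lies in some $S_\theta$.

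**Property (N).** Suppose that $S$ and $\pi$ violate (N) for an unsatisfiable formula. We derive a contradiction in four steps.

*Step 1: a function with large variance.* Let $\psi(v)=\min\{\lambda,\operatorname{dist}(v,S)\}$. With probability greater than $1/B$ we have $\psi(v)=0$ and $\psi(\pi v)=\lambda$. Given $e$, the vertices $v$ and $\pi v$ have the same law. Hence $\mathbb E\operatorname{Var}(\psi\mid e)\ge\lambda^2/(4B)$.

For each $e$, extend $\psi$ to all weight vectors by
$$\Psi(e,\gamma)=\min\Big\{\lambda,\ \min_y\big(\psi(e,y)+\|\gamma-y\|_e\big)\Big\}.$$
This function agrees with $\psi$ at vertices and is 1-Lipschitz for $\|\cdot\|_e$.

Let $\gamma$ be standard Gaussian and independent of $e$. Couple it with $y$, independently in each coordinate, with mean square error at most $1/Q$ per coordinate. To obtain such a coupling, embed the walk of $Q^2$ signs in a Brownian motion $W$. It ends at a stopping time $\tau$ with mean $Q^2$ and variance $2Q^2/3$, so $\mathbb E(W_\tau-W_{Q^2})^2=\mathbb E|\tau-Q^2|\le Q$. Then divide by $Q$.

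Under this coupling,
$$\mathbb E\big(\Psi(e,\gamma)-\psi(e,y)\big)^2\le d\cdot dkm^2/Q=1. \tag{2}$$
Since $\lambda\ge4\sqrt B$, the triangle inequality in $L^2$ gives
$$\mathbb E\operatorname{Var}(\Psi\mid e)\ge\lambda^2/(16B)=8\eta d. \tag{3}$$

Let $\Psi^{(i)}$ be the conditional expectation of $\Psi$ given $(q_j,\gamma_j)_{j\ne i}$. Draw a conditionally independent copy $(e',\gamma')$ given these data, and couple it with $y'$ so that $y'_j=y_j$ for $j\neq i$. The vertices $(e,y)$ and $(e',y')$ are joined by a link of length 2. By (2), the two values of $\Psi$ are within distance 4 in $L^2$. By Jensen's inequality,
$$\mathbb E(\Psi-\Psi^{(i)})^2\le16. \tag{4}$$

*Step 2: smoothing.* Let $P$ be the Ornstein–Uhlenbeck operator at time $2\eta$, acting on $\gamma$:
$$Pf(\gamma)=\mathbb E f\big(\exp(-2\eta)\gamma+\sqrt{1-\exp(-4\eta)}\,\gamma''\big),$$
where $\gamma''$ is an independent standard Gaussian. It multiplies the Hermite component of degree $r$ by $\exp(-2\eta r)$. For $r\ge1$ we have $1-4\eta r\le r\exp(-4\eta r)\le1/(2\eta)$. Summing over the components gives
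$$\operatorname{Var}f\le\mathbb E|\nabla Pf|^2+4\eta\,\mathbb E|\nabla f|^2,\qquad \mathbb E|\nabla Pf|^2\le\frac{\mathbb Ef^2}{2\eta},$$
for Lipschitz $f$ and for square integrable $f$, respectively.

Put $Z=\nabla P\Psi$ and $Z^{(i)}=\nabla P\Psi^{(i)}$. Since $|\nabla\Psi|^2\le d$, inequalities (3) and (4) yield
$$\mathbb E|Z|^2\ge4\eta d,\qquad \mathbb E|Z-Z^{(i)}|^2\le8/\eta. \tag{5}$$

The function $P\Psi(e,\cdot)$ is 1-Lipschitz for $\|\cdot\|_e$. Hence $|Z_j|\le1$ for all $j$, and differentiating in the direction $Z$ gives $|Z|^2\le\|Z\|_e$. Choose $\theta$ and compatible answers $\xi$ that attain $\|Z\|_e$. Let
$$I=\{j:|\langle Z_j^\theta,\varphi(\xi_j)\rangle|\ge2\eta\}.$$
Then $|Z|^2\le|I|+2\eta d$, so $\mathbb E|I|\ge2\eta d$.

*Step 3: short lists.* For $i\ne j$, define a list $\mathcal L_j^{(i)}$ of answers. If $|Z_j^{(i)}|>2$, the list is empty. Otherwise it contains each $\xi'$ such that $|\langle (Z_j^{(i)})^{\theta'},\varphi(\xi')\rangle|\ge\eta$ for some $\theta'$.

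Suppose the list has $r$ elements. Place the $r$ corresponding vectors in their components $\theta'$, and add them with suitable signs. The Cauchy–Schwarz inequality gives $r\eta\le2\sqrt{r+r^2\eta^2/8}$. Thus $r\le8/\eta^2$.

Call the ordered pair $(i,j)$ *stable* if $|Z_j-Z_j^{(i)}|\le\eta$. By (5), the expected number of unstable pairs is at most $8d/\eta^3$. If $(i,j)$ is stable and $j\in I$, then $\xi_j\in\mathcal L_j^{(i)}$.

Call $\{i,j\}$ *good* if $\mathcal L_j^{(i)}$ and $\mathcal L_i^{(j)}$ contain answers whose entries for this pair satisfy $e_{ij}$. Every pair in $I$ that is stable in both orders is good. By convexity, and because $d\ge9/\eta^5$, the expected number of good pairs is at least
$$\binom{2\eta d}{2}-\frac{8d}{\eta^3}\ \ge\ \eta^2d^2 .$$

*Step 4: decoding.* Fix $i<j$, the vector $\gamma$, and all constraints except $e_{ij}$. The list $\mathcal L_j^{(i)}$ is a function of $(q_l,\gamma_l)_{l\ne i}$. It therefore depends only on the right variable of $e_{ij}$. Likewise $\mathcal L_i^{(j)}$ depends only on the left variable.

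Choosing one rank in each list defines a labeling of the Label Cover instance, with arbitrary labels where a list is too short. So $\{i,j\}$ is good with probability at most $(8/\eta^2)^2\sigma=\eta^2$. The expected number of good pairs is then at most $\eta^2d^2/2$, which contradicts Step 3. ∎

Property (N) will be used in the following form. Let $f,f':V\to[0,R]$ satisfy $f(u)\le f'(v)$ whenever $u$ and $v$ are adjacent. Apply (N) to $S=\{f>r\}$ and integrate over $r\in[0,R]$. For uniform $v$ and every $\pi$, this gives
$$\mathbb E_v\big(f(v)-f'(\pi v)\big)_+\le R/B. \tag{6}$$

## 3 Complexity of the Price of Anchor-Robustness

### 3.1 Gap Instances

The reductions first produce weighted instances with $p=0$ and $\Gamma=1$. In such an instance, $L_{ij}$ is the largest deviation of a job $l$ with $i\preceq l\prec j$. Hence the earliest schedule for $H$ has guaranteed makespan at most $\mu(H)+\max_l\hat\delta_l$.

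A *$g$-gap instance* for a formula is an instance of this kind together with positive integers $A\ge g$ and $M$. Weights are integers, and jobs of positive weight have deviation 0. Moreover:

- if the formula is satisfiable, some $H$ has $a(H)\ge A$ and $\mu(H)+\max_l\hat\delta_l\le M$;
- otherwise every $H$ has $a(H)\le\frac Ag\big(\frac{\mu(H)}M+1\big)$.

**Lemma 2.** *Take a $g$-gap instance with $n_0-1$ jobs, and let $A'=n_0A$ and $n_1=n_0(a(J)+1)$. For every $n\ge n_1$, one can build in time polynomial in $n$ and the input size an instance with $n$ jobs, unit weights, $\Gamma=1$ and $M_{\min}=M$, with the following properties. If the formula is satisfiable, some solution has $|H|\ge A'$ and $C(x,H)=M$. Otherwise every solution has*
$$|H|\le\frac{5A'}{g}\cdot\frac{x_t}M. \tag{7}$$

*Proof.* Add an isolated job with processing time $M$ and deviation 0. Replace each job of weight $a_j>0$ by $n_0a_j$ copies with the same predecessors and successors. Reach $n$ jobs by adding a separate chain of jobs with processing time 0 and deviation $M$.

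In the satisfiable case, anchor all copies of the jobs of $H$.

In the other case, consider any solution. The original jobs that have an anchored copy form a set $H_0$ with $\mu(H_0)\le x_t$. At most $x_t/M+1$ jobs of the chain are anchored. So
$$|H|\le n_0\,a(H_0)+n_0+x_t/M+1.$$
Inequality (7) follows from $n_0\le A'/g$ and $x_t\ge M$. ∎

Both constructions use the graph $F$ of Theorem 1, with $N=|V|$, and a length $\Lambda$. They start from *milestones* $[v,i]$, for $v\in V$ and $0\le i\le\Lambda$. These are jobs of weight 0 and deviation 0. There is a *backbone arc* from $[u,i]$ to $[v,i+1]$ whenever $u$ and $v$ are adjacent in $F$, including $u=v$.

A *branch* of delay $w$ goes from an entry milestone to an exit milestone. It consists of a job of weight 0 and deviation $w$, followed by a set of jobs called its *content*. The branch is a *probe* if its content is a single job of positive weight. We call a probe anchored if that job is anchored.

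### 3.2 A Logarithmic Bound in the Anchoring Target

**Lemma 3.** *For every fixed integer $K\ge0$, a $\frac{K+1}{450}$-gap instance with $a(J)\le20\cdot2^KA$ can be built in polynomial time.*

*Proof.* Let $\Lambda=3\cdot4^K$. For $0\le\ell\le K$, split $[0,\Lambda]$ into $4^{K-\ell}$ consecutive *cells* of length $3\cdot4^\ell$. These cells have level $\ell$ and weight $2^\ell$. Under inclusion, all cells form a 4-ary tree.

**Particles.** We first describe a system of $k$ particles. At each step $i\in\{0,\dots,\Lambda\}$, each particle occupies an interval.

- There are $\Lambda$ *reserve* particles. The $r$-th occupies the *bottom* interval $[-2^K,0]$ while $i<r$, and the *top* interval $[2^K,2^{K+1}]$ from step $r$ on.
- For $0\le\ell\le K$, split $[0,2^K]$ into intervals of length $2^\ell$. Each is occupied at all steps by $4^\ell$ particles of *class* $\ell$.

Class $\ell$ has $2^{K+\ell}$ particles, so $k\le5\cdot4^K$. Both endpoints of the interval of a particle are nondecreasing in $i$.

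Let $c$ be a cell of level $\ell$ that starts at $i$. Consider the following move from step $i$.

1. Shift every particle of class at most $\ell$ to the right by $2^\ell$. Send to the top those that leave $[0,2^K]$.
2. Fill the vacated places with particles from the bottom. This uses $\sum_{r\le\ell}4^r2^{\ell-r}<2\cdot4^\ell$ particles.
3. Send further particles directly from the bottom to the top, until $2\cdot4^\ell$ particles have left the bottom.

The resulting multiset of intervals is that of step $i+2\cdot4^\ell$. Hence there is a permutation $\pi_c$ such that the move takes the interval $[u^-,u^+]$ of particle $\theta$ at step $i$ to the interval $[\tilde u^-,\tilde u^+]$ of particle $\pi_c(\theta)$ at step $i+2\cdot4^\ell$. For every particle,
$$\tilde u^-\ge u^-,\qquad \tilde u^+\ge u^+,\qquad \tilde u^+\ge u^-+2^\ell. \tag{8}$$
For the particles that do not move, the last inequality holds because their intervals have length at least $2^\ell$. For the particles of class $\ell$ we also have
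$$u^-+2^\ell=u^+=\tilde u^-. \tag{9}$$

**The instance.** Apply Theorem 1 with this $k$ and $B=8\cdot16^K$, identifying the particles with the indices $\theta$. For each $v\in V$ and each cell $c$ of level $\ell$ starting at $i$, add a probe $(v,c)$ from $[v,i]$ to $[\pi_cv,\,i+2\cdot4^\ell]$. Its delay and its weight are $2^\ell$. Put $M=3\cdot2^K$ and $A=\lceil(K+1)2^KN/10\rceil$. Then $a(J)\le2\cdot4^KN\le20\cdot2^KA$.

**Satisfiable case.** For each cell $c$ of level $\ell$, each particle $\theta$ of class $\ell$ and each $v\in S_\theta$, anchor the probe $(v,c)$. Its starting time is $2^K+u^+$, where $[u^-,u^+]$ is the interval of $\theta$. Since $|S_\theta|\ge N/(2k)$, each level contributes weight at least
$$4^{K-\ell}\cdot2^\ell\cdot2^{K+\ell}\cdot\frac N{10\cdot4^K}=\frac{2^KN}{10}.$$
All starting times lie in $[2^K,2^{K+1}]$, so the constraints (1) from $s$ hold.

Now take a path from an anchored probe $(v,c)$, with $v\in S_\theta$, to an anchored probe $(v',c')$, with $v'\in S_{\theta'}$. Track a particle along this path. Start with $\pi_c(\theta)$, keep the particle along backbone arcs, and apply the permutation of each probe that is crossed. The distance in $F$ from the current vertex to the set of the tracked particle is initially 0. It grows by at most 1 along a backbone arc and is unchanged across a probe. Since $\Lambda<B$, the tracked particle is $\theta'$ on arrival.

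Both endpoints of the tracked interval are nondecreasing along the path. By (9), the first starting time is $2^K$ plus the initial left endpoint. The second is $2^K$ plus the final right endpoint. By (8), their difference is at least the delay of every probe crossed. By (9), it is also at least the delay of $(v',c')$. So (1) holds, and $\mu(H)+2^K\le M$.

**Unsatisfiable case.** Let $z$ be the earliest schedule for a set $H$, and let $R=\mu(H)+2^K$. For a milestone $b$, let $z^+_b$ be the smallest starting time of an anchored job $j\succ b$, or $R$ if there is none. Both $z$ and $z^+$ are integer-valued, lie in $[0,R]$, and are nondecreasing along $\prec$.

Consider a probe of delay $2^\ell$ with entry $b$ and exit $b'$. Lemma 1 gives $z^+_{b'}\ge z_b+2^\ell$. If the probe is anchored, it also gives $z_{b'}\ge\max\{z_b+2^\ell,\,z^+_b\}$.

Call $v$ *clean* if, for every cell $c=[i,i']$, the values of $z$ and $z^+$ at the exit of $(v,c)$ are at most their values at $[v,i']$. This exit lies strictly before step $i'$. So (6), applied with $\pi_c^{-1}$, and integrality show that each comparison fails with probability at most $R/B$. There are at most $2\cdot4^K$ cells, and their total weight is at most $2\cdot4^K$. The probes $(v,c)$ with $v$ not clean therefore have total weight at most $8\cdot16^KNR/B=NR$.

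Fix a clean $v$, and write $z_i,z_i^+$ for the values at $[v,i]$. Call a cell $c$ anchored if $(v,c)$ is. For every cell $[i,i']$ of weight $w$,
$$z^+_{i'}-z_i\ge w,\qquad\text{and if it is anchored,}\qquad z_{i'}-z_i\ge w\ \text{ and }\ z_{i'}\ge z_i^+. \tag{10}$$
We claim that the anchored cells weigh at most $14R$ in total.

Let $c_1,\dots,c_r$ be the inclusion-minimal anchored cells, from left to right. By (10), their total weight is at most $R$. Call a cell *internal* if it strictly contains some $c_j$. Call a cell *idle* if it is a child of an internal cell and is neither internal nor one of the $c_j$. An internal cell weighs half as much as its four children together. Summing this identity shows that the internal cells weigh at most as much as the $c_j$ and the idle cells together.

The idle cells lie in the $r+1$ gaps left by $c_1,\dots,c_r$. The parent of an idle cell contains one of the at most two cells $c_j$ that border its gap. So each gap holds at most 6 idle cells per level. Their total weight is at most 12 times the weight of the heaviest one.

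Choose a heaviest idle cell $[i,i']$ in each nonempty gap, and associate with it the interval $[z_i,z^+_{i'}]$. By (10), the length of this interval is at least the weight of the cell. Any two chosen cells are separated by an anchored cell. By the last inequality of (10), the associated intervals therefore have disjoint interiors. So the idle cells weigh at most $12R$, and the internal cells at most $13R$. Every anchored cell is internal or minimal, which proves the claim.

Altogether,
$$a(H)\le15NR\le45N2^K\Big(\frac{\mu(H)}M+1\Big)\le\frac{450A}{K+1}\Big(\frac{\mu(H)}M+1\Big).\qquad ∎$$

**Theorem 2.** *There is a constant $c>0$ such that, for every fixed rational $\alpha\in(0,\frac1{1600}]$, the following two cases are NP-hard to distinguish, even with unit weights and $\Gamma=1$:*

- *$\mathrm{PoAR}_\alpha=1$;*
- *every solution with $|H|\ge\alpha n/2$ has both makespan and guaranteed makespan greater than $c\ln(1/\alpha)\,M_{\min}$.*

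*The statement is understood for those $\alpha$ with $c\ln(1/\alpha)\ge1$, so that the two cases are disjoint.*

*Proof.* Let $K=\lfloor\log_2\frac1{40\alpha}\rfloor$, so that $K+1\ge\frac12\log_2\frac1\alpha$. Take the instance of Lemma 3. In Lemma 2 we have $n_1\le40\cdot2^KA'\le A'/\alpha$, so we may choose $n=\lfloor A'/\alpha\rfloor$. Then $A'/2\le\alpha n\le A'$.

A satisfiable formula gives $M_\alpha=M_{\min}$. For an unsatisfiable formula, (7) shows that $|H|\ge\alpha n/2$ forces $\mu(H)\ge\frac{K+1}{9000}M_{\min}$. ∎

### 3.3 A Polylogarithmic Bound in the Number of Jobs

In Lemma 3 the parameter $B$ is exponential in the gap, which limits the bound in terms of $n$. We now obtain a gap with $B$ polynomial, by nesting projects inside one another. Each level of nesting adds a constant to the gap.

**Lemma 4.** *For every $k\ge6$, a $\frac k{25}$-gap instance can be built in time $\nu^{k^{O(1)}}$. Its total weight is at most $\nu^{k^{O(1)}}$.*

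*Proof.* Apply Theorem 1 with $B=k^3$, and let $\rho$ be the permutation $\theta\mapsto\theta+1 \bmod k$. Put $\Lambda=k(k-2)$ and $w_\ell=k^\ell$.

Project $G_0$ is a single job of weight 0 and deviation 0. For $\ell\ge1$, project $G_\ell$ has the milestones and backbone arcs of Section 3.1. For each $v\in V$ it also has the following branches, all of delay $w_\ell$:

- for $0\le i\le\Lambda-2$, a probe from $[v,i]$ to $[v,i+1]$, of weight $w_\ell N^{\ell-1}$;
- for $0\le i\le\Lambda-1$, a *slot* from $[v,i]$ to $[\rho v,i+1]$, whose content is a copy of $G_{\ell-1}$.

All deviations in $G_\ell$ are at most $w_\ell$. For a set $H$ of jobs of $G_\ell$, let $P_\ell(H)=a(H)/N^\ell$. The instance is $G_k$, with $M=k(k-1)w_k$ and $A=\lceil kMN^k/5\rceil$. Its size and total weight are $(kN)^{O(k)}$.

**Satisfiable case.** Let $H_0=\emptyset$. For $\ell\ge1$ we build a set $H_\ell$ in $G_\ell$ such that
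$$\mu(H_\ell)+w_\ell\le(k-1)w_{\ell+1},\qquad P_\ell(H_\ell)\ge(\Lambda-1)w_\ell+(k-3)P_{\ell-1}(H_{\ell-1}). \tag{11}$$
Let $d_F$ be the distance in $F$. Define
$$D(v)=\min\Big\{k-1,\ \min_\theta\big(\theta+d_F(v,S_\theta)\big)\Big\},\qquad X[v,i]=\big(i+k-1-D(v)\big)w_\ell .$$
We have $D(v)\le D(u)+1$ for adjacent $u$ and $v$. We also have $D(\rho v)\le D(v)+1$, because $\rho$ is an automorphism that maps $S_\theta$ to $S_{\theta+1}$. So $X$ is nondecreasing along backbone arcs and across branches. It increases by $w_\ell$ across each probe. If $v\in S_{k-1}$, then $D(v)=k-1$ and $D(\rho v)=0$. Hence $X$ increases by $kw_\ell$ across each slot that starts at such a vertex.

Anchor every probe at time $X+w_\ell$, where $X$ is the value at its entry. In each slot starting at a vertex of $S_{k-1}$, anchor a copy of $H_{\ell-1}$, with its earliest schedule shifted by $X+w_\ell$. Since $\mu(H_{\ell-1})\le(k-1)w_\ell$, every anchored job starts at least $w_\ell$ after the value of $X$ at the entry of its branch, and no later than the value at the exit.

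Thus all anchored jobs start at time at least $w_\ell$, and comparable anchored jobs in different branches are at least $w_\ell$ apart. Inside a slot, (1) holds by induction. The largest starting time is at most $(\Lambda+k-1)w_\ell$. The number of slots used is $\Lambda|S_{k-1}|\ge(k-3)N$. This proves (11). It follows that
$$P_k(H_k)\ge(\Lambda-1)w_k\sum_{r=0}^{k-1}\Big(1-\frac3k\Big)^r\ge\frac{23}{30}M\cdot\frac{0.95\,k}{3}\ge\frac{kM}5 .$$

**Unsatisfiable case.** Let $\kappa_\ell=4+\ell\Lambda/B$. We prove by induction that $P_\ell(H)\le\kappa_\ell\,\mu(H)$ for every $H$. This is clear for $\ell=0$.

For $\ell\ge1$, let $z$ be the earliest schedule for $H$, and write $\mu=\mu(H)$ and $w=w_\ell$. Let $b(v,i)=z[\rho v,i+1]-z[v,i]\ge0$ be the time spent in the slot that starts at $[v,i]$. Summing along the paths $([\rho^iv,i])_i$ gives
$$\sum_i\mathbb E_v\,b(v,i)\le\mu .$$
Define the *lost time*
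$$W=\sum_i\mathbb E_v\min\{b(v,i),w/2\}.$$

Suppose the slot at $[v,i]$ contains a nonempty part $H'$ of $H$. By Lemma 1, the jobs of $H'$ start at time at least $z[v,i]+w$. The times $z_j-z[v,i]-w+w_{\ell-1}$ then satisfy (1) in the project $G_{\ell-1}$ taken alone. Hence, in that project, $\mu(H')\le b(v,i)-w/2$. By induction, the slots contribute at most $\kappa_{\ell-1}(\mu-W)$ to $P_\ell(H)$.

Suppose now that the probe at $[v,i]$ is anchored. Then
$$w\le z[v,i+1]-z[v,i]=b(v,i)+b(\rho v,i+1)+\big(z[v,i+1]-z[\rho^2v,i+2]\big).$$
Consequently
$$w\le\min\{b(v,i),w\}+\min\{b(\rho v,i+1),w\}+\big(z[v,i+1]-z[\rho^2v,i+2]\big)_+ .$$
The right-hand side is nonnegative for every probe. By (6) and the backbone arcs, its last term has mean at most $\mu/B$. So the probes contribute at most $4W+\Lambda\mu/B$ to $P_\ell(H)$.

Since $\kappa_{\ell-1}\ge4$, the two contributions sum to at most $\kappa_\ell\mu$. Finally $\kappa_k\le5$, so $a(H)\le5N^k\mu(H)\le\frac{25A}k\cdot\frac{\mu(H)}M$. ∎

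**Theorem 3.** *There is a constant $c>0$ with the following property. Let $R$ be any constant and assume P ≠ NP, or let $R=(\log n)^c$ and assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$. Then, even with unit weights and $\Gamma=1$:*

*(a) for every fixed rational $\alpha\in(0,1)$, no polynomial algorithm distinguishes $\mathrm{PoAR}_\alpha=1$ from $\mathrm{PoAR}_\alpha>R$;*

*(b) no polynomial algorithm for AnchRobPSP always returns a solution with makespan at most $RM$ and with at least $1/R$ times the number of anchored jobs that is optimal for deadline $M$.*

*Proof.* Combine Lemmas 4 and 2, with $g=k/25$.

For (b), take $n=n_1$. On a satisfiable formula the algorithm anchors at least $A'/R$ jobs. On an unsatisfiable formula it anchors at most $5A'R/g$ jobs, by (7). These cases are distinguished when $g>5R^2$.

For (a), we may assume $A'\le n_1$, since otherwise the formula is unsatisfiable. Let $n=\lceil(n_1+1)/\min\{\alpha,1-\alpha\}\rceil$ and $r=\lceil\alpha n\rceil-A'$. Then $r\ge0$ and $n-r\ge n_1$. Apply Lemma 2 with $n-r$ jobs, and add $r$ isolated jobs with processing time 0 and deviation 0. These can always be anchored. Reaching the target is then equivalent to anchoring $A'$ of the other jobs. So $\mathrm{PoAR}_\alpha$ equals 1 for a satisfiable formula, and is at least $g/5$ otherwise.

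For constant $R$, take $k$ constant. The reduction is then polynomial. For $R=(\log n)^c$, take $k=\lceil\log\nu\rceil$. The reduction is then quasi-polynomial, and $\log n\le k^{c_1}$ for an absolute constant $c_1$ and all large $\nu$. With $c=1/(3c_1)$ we get $g>5R^2$ for large $\nu$. ∎

## 4 An Algorithm for General Uncertainty Sets

In this section the processing times, the weights and the uncertainty set are arbitrary, and the values $L_{ij}$ are given. Consider the linear relaxation of the formulation of Bendotti et al. (2021):
$$z_s=0,\qquad z_j-z_i\ge L^0_{ij}+h_j\,(L_{ij}-L^0_{ij})\quad(i\prec j),\qquad 0\le h_j\le1. \tag{D}$$
The variable $h_t$ is set to 1 when the guaranteed makespan is to be controlled, and to 0 otherwise.

The rounding keeps a job $j$ if $z_j$ falls shortly after a common random point, within a distance proportional to $h_j$. Time is then stretched after that point at a harmonic rate.

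> **Algorithm Round**
> *Input:* a solution $(z,h)$ of (D), a number $M>0$ with $z_t\le M$, and a threshold $\tau\in(0,1]$.
> For $u\in[0,M)$, let $r_u(y)=((y-u)\bmod M)/M$.
> Let $H_u=\{j\in J: h_j\ge\tau\text{ and } r_u(z_j)<h_j\}$.
> *Output:* a set $H_u$ of maximum weight, with its earliest schedule.

The set $H_u$ changes at no more than $2n$ values of $u$, so the algorithm is polynomial.

**Lemma 5.** *Assume $L_{sj}\le M$ for every $j\in J$ with $h_j>0$. Algorithm Round returns a set $H$ with*
$$a(H)\ge\sum_{j\in J:\,h_j\ge\tau}a_jh_j,\qquad \mu(H)\le\big(2+\ln\tfrac1\tau\big)M .$$
*If $h_t=1$, the same bound holds for the guaranteed makespan. Any one job with $h_j>0$ can be added to $H$ at the cost of increasing these bounds by $M$.*

*Proof.* For uniform $u$, a job with $h_j\ge\tau$ belongs to $H_u$ with probability $h_j$. This gives the bound on $a(H)$.

Fix $u$ and write $r=r_u$. Let $\omega$ be the measure on the real line with an atom of mass $M$ at each point where $r=0$, and with density $1/\max\{r,\tau\}-1$ elsewhere. One period has mass $(1+\ln\frac1\tau)M$. Put
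$$x_i=z_i+\omega\big((0,z_i]\big).$$
Then $x_j-x_i\ge z_j-z_i$ for $i\prec j$. So $x$ is a schedule, and $x_t\le(2+\ln\frac1\tau)M$.

Let $j\in H_u$ and $i\prec j$. If $(z_i,z_j]$ contains an atom, then $x_j-x_i\ge M\ge L_{sj}\ge L_{ij}$. Otherwise $r\le r(z_j)<h_j$ throughout this interval. Since $\tau\le h_j$, the density there is at least $1/h_j-1$. Hence, by (D),
$$x_j-x_i\ge(z_j-z_i)/h_j\ge L_{ij}.$$
So $H_u$ is anchored with respect to $x$. If $h_t=1$, then $x_t-x_i\ge z_t-z_i\ge L_{it}$, and so $C(x,H_u)\le x_t$. The earliest schedule is no worse than $x$.

To add a job $j$ with $h_j>0$, place one more atom of mass $M$ at $z_j$. Let $i\prec j$. If $z_i<z_j$, this atom gives $x_j-x_i\ge M\ge L_{ij}$. If $z_i=z_j$, then (D) forces $L_{ij}=0$. No difference $x_{j'}-x_{i'}$ with $i'\prec j'$ decreases. ∎

**Theorem 4.** *Let the values $L_{ij}$ be given. Each of the following can be computed in polynomial time:*

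*(a) a solution with $a(H)\ge\alpha\,a(J)$ and $C(x,H)\le(3+\ln n)M_\alpha$;*

*(b) for any $\varepsilon\in(0,1)$, a solution with $a(H)\ge(1-\varepsilon)\alpha\,a(J)$ and $C(x,H)\le(2+\ln\frac1{\varepsilon\alpha})M_\alpha$;*

*(c) for a feasible instance of AnchRobPSP with deadline $M$, a solution of at least the optimal weight, with makespan at most $(3+\ln n)M$.*

*Proof.* For (a) and (b), minimize $z_t$ subject to (D), $h_t=1$ and $\sum_{j\in J}a_jh_j\ge\alpha\,a(J)$. By Lemma 1, the optimal value $M$ is at most $M_\alpha$. Moreover $L_{sj}\le L_{st}\le M$ for every $j$.

For (c), maximize $\sum_{j\in J}a_jh_j$ subject to (D), $h_t=0$, $z_t\le M$, and $h_j=0$ whenever $L_{sj}>M$. By Lemma 1, this is a relaxation of AnchRobPSP.

If $M=0$, all jobs with $h_j>0$ can be anchored at time 0. Otherwise apply Lemma 5.

For (b), take $\tau=\varepsilon\alpha$. The jobs with $h_j<\tau$ carry fractional weight at most $\varepsilon\alpha\,a(J)$.

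For (a) and (c), take $\tau=1/n$. The jobs with $0<h_j<1/n$ carry fractional weight at most the weight of the heaviest of them. That job, if it exists, is not in $H$, and we add it. ∎

Theorems 2 and 4(b) match up to a constant factor.

**Corollary 1.** *Assume P ≠ NP, and fix $\varepsilon\in(0,\frac12]$. Consider polynomial algorithms that anchor weight at least $(1-\varepsilon)\alpha\,a(J)$ under budgeted uncertainty. The best ratio $C(x,H)/M_\alpha$ that such an algorithm can guarantee is $\Theta(\log\frac1\alpha)$ as $\alpha\to0$. This remains true for unit weights and $\Gamma=1$.*

## 5 Conclusion

The two-stage and static makespans are easy to compute, but the trade-off between them is not. When the target may be missed by a fixed fraction, its approximability is governed by $\log(1/\alpha)$. When the target is exact, the best ratio lies between $(\log n)^c$ and $3+\ln n$, unless NP has quasi-polynomial algorithms. One linear program attains the upper bounds for every uncertainty set with known worst-case longest paths, and a single disruption suffices for the lower bounds.

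Two questions remain. The first is the exact exponent of $\log n$, since the constant $c$ obtained here is small. The second concerns moderate deviations. If $\delta\le\kappa p$ for all $\delta\in\Delta$, then anchoring every job costs a factor of at most $1+\kappa$. Our lower bounds thus rely on deviations that are large compared with the processing times. For small $\kappa$, the natural quantity to approximate is the added time $M_\alpha-M_{\min}$.
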